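# Empirical Bayes for sparse functional data with independent components: the threshold is four measurements per curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve measured at only a few times is usually reconstructed by its best linear predictor, which is optimal for Gaussian populations. For other populations the optimal reconstruction is a nonlinear posterior mean, and in general no fixed number of measurements per curve identifies it. We show that independent components remove this obstacle, and we find the exact number of measurements needed in the worst case. Each of $n$ curves is the sum of a Gaussian process and a finite or infinite series with independent scores. The Gaussian law, the score laws and the component functions are all unknown. Each curve is observed at $r$ uniform random times, in Gaussian noise of known covariance. If the scores have exponential moments and no component lies in the closed span of the others, then, under continuity conditions, $r=4$ identifies the entire law of the curves. Suppose further that the components form a uniformly bounded Riesz sequence, the curves have $s$ derivatives, and the series is bounded in Sobolev norm. Then the minimax regret against the exact posterior mean is $n^{-2s/(2s+1)+o(1)}$ for each fixed $r\ge4$, and is bounded away from zero for $r\le3$. The exponent is that of estimating the mean function alone. No eigenvalue gap or lower bound on non-Gaussianity is required. The upper bound is statistical, and we do not claim a fast algorithm.

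*Keywords*— Sparse Functional Data, Empirical Bayes, Independent Component Analysis

## 1 Introduction

In many applications of functional data analysis the curves themselves are never seen. A longitudinal study may follow thousands of subjects but record each of them at a handful of visits. An individual trajectory can then be reconstructed only by borrowing strength from the others. The standard methods estimate the mean and covariance of the population and apply the Gaussian conditional expectation formula (James et al., 2000; Yao et al., 2005). Optimal rates are known for the mean and the eigenfunctions (Hall et al., 2006; Cai and Yuan, 2011), and predictive distributions have been studied for Gaussian curves (Gajardo et al., 2021). For a skewed or multimodal population, however, the Gaussian formula gives only the best linear predictor, and its excess risk does not vanish as the sample grows.

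For scalar data, nonparametric empirical Bayes solves this problem. If $Y\mid\mu\sim N(\mu,\sigma^2)$ and $Y$ has marginal density $f$, Tweedie's formula gives $\mathbb E(\mu\mid Y)=Y+\sigma^2(\log f)'(Y)$ (Robbins, 1956). The optimal rule is thus a functional of the observable law, and estimating it also corrects selection bias (Efron, 2011). Its regret is well understood in fixed dimension (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Chen and Wu, 2026).

Derenski, Fan, James and Xu (2022) brought this approach to fully observed curves. They project onto $K$ basis functions and impose an independent component analysis (ICA) model on the coefficients. They then bound the regret against the projected posterior mean, with constants that depend on a measure of non-Gaussianity. In their setting ICA makes a $K$-dimensional score function easier to estimate.

With sparse measurements there is a more basic difficulty. The posterior mean at an unobserved time, given $r$ measurements, depends on the $(r+1)$-point distributions of the process. The data reveal only its $r$-point distributions. We ask whether the functional ICA assumption bridges this gap, and obtain three results.

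1. Under Condition 1 below, the four-point distributions determine the whole law, even with infinitely many unknown, nonorthogonal components (Theorem 1).
2. Under the smoothness, boundedness and conditioning assumptions of Condition 2, four measurements per curve give regret $n^{-2s/(2s+1)+o(1)}$ against the unprojected posterior mean, and this exponent is optimal (Theorems 2 and 3). The fitted prior can be applied to new curves with any fixed number of measurements.
3. Three measurements do not suffice over this class, even for four smooth orthonormal components. If components may be linearly dependent, no fixed number suffices (Theorem 3).

We know of no earlier result giving vanishing regret for an infinite dimensional class of priors with unknown score laws and components, from a bounded number of measurements per curve.

The idea is to use one measurement to reweight the population. Exponential reweighting preserves the components and the independence of the scores, but changes their skewness. The other three measurements record that skewness as a third-order tensor, which has a unique decomposition.

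Several ingredients are known. Derivatives of the log characteristic function away from the origin were used for fully observed ICA by Yeredor (2000) and Goyal et al. (2014), and for deconvolution with known loadings by Bonhomme and Robin (2010). Uniqueness of third-order decompositions is classical (Kruskal, 1977). Gap-free perturbation bounds for nearly orthogonal decompositions are due to Auddy and Yuan (2023). Our Proposition 2 is a multiscale bound of that type for infinite Riesz sequences.

Section 2 gives the model, the identification theorem and the estimator. Section 3 gives the risk bounds. The proofs follow the references.

## 2 Sparse Empirical Bayes Model

We observe
$$
Y_{ij}=m_i(T_{ij})+g_i(T_{ij})+\sigma\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,r. \tag{1}
$$
The curves $m_i$ are drawn from an unknown prior $\Pi$. The noise curves $g_i$ are centered Gaussian with known continuous covariance $\Gamma$, possibly zero. The times $T_{ij}$ are uniform on $[0,1]$, the $\varepsilon_{ij}$ are standard normal, and $\sigma>0$ is known. All these variables are independent. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. For $t\in[0,1]^N$, we write $x(t)=(x(t_1),\dots,x(t_N))^\top$.

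### 2.1 The Oracle and Tweedie's Formula

Consider a new curve $m\sim\Pi$, measured as in (1) at $N$ times. Its best reconstruction is
$$
\eta_\Pi(t,y)=\mathbb E_\Pi[m\mid T=t,\ Y=y]\in L^2[0,1].
$$
A rule $\hat\eta$ trained on (1) has regret
$$
\mathbb E\|\hat\eta(T,Y)-m\|^2-\mathbb E\|\eta_\Pi(T,Y)-m\|^2=\mathbb E\|\hat\eta(T,Y)-\eta_\Pi(T,Y)\|^2. \tag{2}
$$
Let $f_t$ be the density of $Y$ given $T=t$, and put $\Sigma^0_t=(\Gamma(t_i,t_j))_{ij}+\sigma^2I$. Tweedie's formula reads
$$
\mathbb E[m(t)\mid T=t,\ Y=y]=y+\Sigma_t^0\nabla\log f_t(y). \tag{3}
$$
It determines the oracle at the measurement times only.

### 2.2 Identification under Independent Components

**Condition 1.** *Under $\Pi$,*
$$
m=a+b,\qquad b=\sum_k\xi_k\phi_k, \tag{4}
$$
*where the sum is empty, finite or countable, and $a,\xi_1,\xi_2,\dots$ are independent. The process $a$ is Gaussian with continuous mean and covariance. Each $\xi_k$ has mean zero, variance $\sigma_k^2>0$, and a moment generating function that is finite near zero. The $\phi_k$ are continuous, have unit norm, and none lies in the closed $L^2$ span of the others. The series $\sum_k\sigma_k^2\phi_k(t)^2$ converges uniformly.*

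**Theorem 1.** *If two priors satisfying Condition 1 give the same law to $(T_{1j},Y_{1j})_{j\le4}$, then they are the same law on $L^2[0,1]$.*

The covariance of $a$ is arbitrary, so the covariance of $m$ need not reveal the components.

### 2.3 Curve Estimation via Tilted Moments

Suppose now that $b$ is bounded, and let $\psi_k(\lambda)=\log\mathbb Ee^{\lambda\xi_k}$. Reweight $\Pi$ in proportion to $e^{zm(v)}$, where $z\in\mathbb R$ and $v\in[0,1]$. The process $a$ stays Gaussian and the terms of (4) stay independent. The joint third cumulant of $\langle x_1,m\rangle,\langle x_2,m\rangle,\langle x_3,m\rangle$ under the reweighted law is therefore
$$
\kappa(v)=\sum_kw_k(v)\prod_{j=1}^3\langle x_j,\phi_k\rangle,\qquad w_k(v)=\psi_k'''\big(z\phi_k(v)\big). \tag{5}
$$
This cumulant is a rational function of the tilted moments
$$
M_J(v)=\mathbb E\Big[e^{zm(v)}\prod_{j\in J}\langle x_j,m\rangle\Big],\qquad J\subset\{1,2,3\}.
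$$
For a fourth test function $x_4$, put $\theta(\Pi)=\langle M_J,x_4\rangle$. The first four measurements of a curve give an unbiased estimate of $\theta(\Pi)$, namely
$$
x_4(T_4)\Big(\prod_{j\in J}x_j(T_j)\,\partial_{u_j}\Big)\exp\big(u^\top Y-\tfrac12u^\top\Sigma_T^0u\big)\Big|_{u=(0,0,0,z)}. \tag{6}
$$

We match these moments at all resolutions at once. Fix an integer $s\ge1$, and give the Sobolev space $H^s[0,1]$ the norm $\|x\|_s^2=\sum_{j=0}^s\|x^{(j)}\|^2$. Let $e_1=1,e_2,\dots$ be the orthonormal basis of $L^2$ that diagonalizes this norm, ordered so that $\|e_j\|_s\asymp j^s$. Let $V_D$ be the span of $e_1,\dots,e_D$, and set
$$
\rho=(\log n/\log\log n)^{1/2},\qquad n_D=\lceil100D\log n\rceil.
$$

For each $D$ with $n_D\le n$, fix a $1/8$-net of the unit sphere of $V_D$ with at most $17^D$ points. A *test of level $D$* consists of a set $J$, four net points $x_1,\dots,x_4$, and a value $z\in[-\rho,\rho]\cap n^{-1}\mathbb Z$. For each test, average (6) over $n_D$ disjoint groups of $\lfloor n/n_D\rfloor$ curves, and let $\hat\theta$ be a median of these averages.

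The estimate $\hat\Pi$ minimizes
$$
\max_D\ \max_{\text{tests of level }D}\ D^{-1/2}|\theta(\bar\Pi)-\hat\theta| \tag{7}
$$
over $\bar\Pi$ in the class $\mathcal P_s$ defined next. More precisely, we minimize over a finite subset of $\mathcal P_s$ that approximates the tested moments of every member within $1/n$. Such a subset exists because there are finitely many tests and their values are bounded over the class. The reconstruction rule is $\hat\eta=\eta_{\hat\Pi}$.

## 3 Risk properties of the estimator

### 3.1 Assumptions

**Condition 2.** *Fix $R>0$ and $\Lambda\ge2$. The class $\mathcal P_s$ consists of the priors satisfying Condition 1 for which the following hold.*

*A1. $\Lambda^{-1}\sum_kc_k^2\le\|\sum_kc_k\phi_k\|^2\le\Lambda\sum_kc_k^2$ for every finite sequence $(c_k)$.*

*A2. $\|\phi_k\|_\infty\le\Lambda$ for every $k$.*

*A3. $\mathbb E\|a\|_s^2\le R^2$, and $\|b\|_s\le R$ almost surely.*

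Assumption A1 says that the components form a Riesz sequence, and it holds for every orthonormal system. Assumption A2 holds, for example, for trigonometric functions. The scores may be discrete, have equal variances, or agree with a Gaussian law in any finite number of moments. Their number is unrestricted. The class also contains every Gaussian prior with $\mathbb E\|m\|_s^2\le R^2$.

### 3.2 Main Result

All parameters other than $n$ are fixed, and every $o(1)$ below is uniform over $\mathcal P_s$.

**Theorem 2.** *Let $r\ge4$, $N\ge1$ and $A>0$. For all large $n$ and every $\Pi\in\mathcal P_s$, with probability at least $1-n^{-2}$,*
$$
\int_{[0,1]^N}\ \sup_{|y|\le A\sqrt{\log n}}\|\hat\eta(t,y)-\eta_\Pi(t,y)\|^2\,dt\le n^{-\frac{2s}{2s+1}+o(1)}, \tag{8}
$$
$$
\sup_{t\in[0,1]^N}\ \sup_{|y|\le A\sqrt{\log n}}\|\hat\eta(t,y)-\eta_\Pi(t,y)\|^2\le n^{-\frac{2s-1}{2s+1}+o(1)}. \tag{9}
$$

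The second bound covers every curve in the sample, including the most extreme one.

**Corollary 1.** *Let $r\ge4$ and $\Pi\in\mathcal P_s$. For any index $I\in\{1,\dots,n\}$ chosen from the data,*
$$
\big\|\mathbb E[\hat\eta(T_I,Y_I)-m_I]\big\|^2\le\mathbb E\max_{i\le n}\|\hat\eta(T_i,Y_i)-\eta_\Pi(T_i,Y_i)\|^2\le n^{-\frac{2s-1}{2s+1}+o(1)}.
$$

Let $\mathcal R_n(r,N)$ be the minimax value of the regret (2) over $\mathcal P_s$.

**Theorem 3.**

*(a) If $r\ge4$ and $N\ge1$, then for some $c>0$,*
$$
c\,n^{-\frac{2s}{2s+1}}\le\mathcal R_n(r,N)\le n^{-\frac{2s}{2s+1}+o(1)}.
$$

*(b) If $r\le3$ and $N\ge r$, then $\inf_n\mathcal R_n(r,N)>0$. This already holds over two priors in $\mathcal P_s$, each with at most four infinitely differentiable orthonormal components, that give the same law to the training data.*

*(c) Suppose the components may be linearly dependent. For every $r$ and $N\ge r$, there are two priors with $a=0$, finitely many smooth components, independent bounded scores and $\|m\|_s\le R$, over which the minimax regret is bounded away from zero.*

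**Remark 1.** For any $\Pi\in\mathcal P_s$ with $b\ne0$, the best linear predictor has positive regret even when the mean and covariance are known. Indeed, if $\eta_\Pi(t,\cdot)$ were affine for almost every $t$, then (3) would make $f_t$ Gaussian. By Cramér's theorem the bounded, centered vector $b(t)$ would then be zero.

**Remark 2.** The estimator recovers more than posterior means. The class $\mathcal P_s$ is tight in $C[0,1]$, and Proposition 3 gives convergence of the finite dimensional Laplace transforms. Hence $\hat\Pi\to\Pi$ weakly on $C[0,1]$, in probability. For fixed $(t,y)$, the posterior law of a continuous functional such as $\min_vm(v)$ is therefore estimated consistently.

**Remark 3.** Part (b) is a worst-case statement, and particular submodels may need fewer measurements. We do not determine the factor $n^{o(1)}$ in part (a), and we do not claim that the exponent in (9) is optimal. The estimator uses $s,R,\Lambda$, and we have no polynomial-time method for minimizing (7).

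#### 3.2.1 Proof sketch

Moment matching recovers the tensor (5) on $V_D$ with error about $\sqrt{D/n}$. Truncating a component of amplitude $\beta$ to $V_D$ changes its term in (5) by about $\beta^2D^{-s}$. We analyze each component at the resolution that balances these two errors, which gives $\beta^{2/(2s+1)}n^{-s/(2s+1)}$. Smoothness forces the $k$th largest amplitude to be $O(k^{-s-1/2})$. Summing over components therefore costs only a logarithm.

Integrating $\psi_k'''$ then recovers the Laplace transforms of the prior on a real cube of side comparable to $\rho$. Since $b$ is bounded, the estimate extends to complex arguments of size $\sqrt{\log n}$ at a cost of $n^{o(1)}$. Fourier inversion gives the posterior mean.

# Supplementary material

## S1 Proof of Theorem 1

Bars denote quantities belonging to the second prior. Dividing by the characteristic function of the noise shows that $m(t)$ has the same law under both priors for almost every $t\in[0,1]^4$. Mean-square continuity extends this to every $t$. In particular, the means and covariances agree.

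Let $\chi_k(\lambda)=\log\mathbb Ee^{i\lambda\xi_k}$. For $\sigma_k|\lambda|\le1$ this is well defined and $|\chi_k''|\le6\sigma_k^2$. Since $\sum_k\sigma_k^2\phi_k(t)^2$ is bounded, the log characteristic function of $m(t)$ can be differentiated twice, term by term, on a fixed neighborhood of zero.

For $v\in[0,1]^2$ and small $u\in\mathbb R^2$, put
$$
\Theta_k(u,v)=\chi_k''\big(u^\top\phi_k(v)\big)+\sigma_k^2.
$$
Take the mixed derivative in the last two arguments at $(u,0,0)$, and subtract its value at zero. This gives
$$
\sum_k\Theta_k\,\phi_k\otimes\phi_k=\sum_l\bar\Theta_l\,\bar\phi_l\otimes\bar\phi_l,
$$
with absolute convergence in $L^2([0,1]^2)$.

Condition 1 provides biorthogonal systems $\phi_k^*$ and $\bar\phi_l^*$ in $L^2$. Put $U_{kl}=\langle\phi_k^*,\bar\phi_l\rangle$ and $B_{kl}=\langle\bar\phi_l^*,\phi_k\rangle$. Contracting with $\phi_k^*$, and then with $\bar\phi_l^*$, yields
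$$
\Theta_k\phi_k=\sum_lU_{kl}\bar\Theta_l\bar\phi_l,\qquad B_{kl}\Theta_k=U_{kl}\bar\Theta_l.
$$

Suppose $\xi_k$ is not Gaussian. Its characteristic function is real analytic, so $\chi_k''$ is not constant on any neighborhood of zero. Thus $\Theta_k\not\equiv0$, and the first identity gives an $l$ with $U_{kl}\bar\Theta_l\not\equiv0$. For this $l$, the score $\bar\xi_l$ is not Gaussian and $B_{kl}\ne0$.

If $\phi_k$ and $\bar\phi_l$ were not proportional, the vectors $\phi_k(v)$ and $\bar\phi_l(v)$ would be linearly independent for some $v\in[0,1]^2$. For small $u\perp\bar\phi_l(v)$ we would have $\bar\Theta_l=0$, hence $\Theta_k=0$. This would make $\chi_k''$ constant near zero, a contradiction.

After a change of sign, therefore, $\phi_k=\bar\phi_l$. Then $U_{kl}=B_{kl}=1$ and $\Theta_k=\bar\Theta_l$. It follows that
$$
\gamma_k(\lambda):=e^{\sigma_k^2\lambda^2/2}\,\mathbb Ee^{i\lambda\xi_k}
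$$
equals $\bar\gamma_l(\lambda)$ near zero, and by analyticity on all of $\mathbb R$. By symmetry this matches the non-Gaussian components bijectively. Gaussian scores have $\gamma_k\equiv1$. Finally, for $h\in L^2$,
$$
\mathbb Ee^{i\langle h,m\rangle}=\exp\big(i\,\mathbb E\langle h,m\rangle-\tfrac12\operatorname{Var}\langle h,m\rangle\big)\prod_k\gamma_k(\langle h,\phi_k\rangle),
$$
and the right side is the same under both priors. □

## S2 Proofs of Results in Section 3

### S2.1 Notation and preliminary bounds

Put $L=\log n$ and $\epsilon_n=n^{-s/(2s+1)}$. Constants $c,C$ depend only on the fixed parameters. We write $x\lesssim y$ if $x\le e^{C\rho^2}y$ for all large $n$. The factor $e^{C\rho^2}$ is $n^{o(1)}$, and it absorbs constants and powers of $L$.

Let $P_D$ be the orthogonal projection onto $V_D$. We use the following standard facts about $H^s$.

- **(F1)** $\|x\|_\infty\le C\|x\|_s$ and $\|xy\|_s\le C\|x\|_s\|y\|_s$.
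- **(F2)** $\|G\circ x\|_s\le C\|G\|_{C^s}(1+\|x\|_s)^s$, where the $C^s$ norm is taken over the range of $x$.
- **(F3)** $\|(I-P_D)x\|\le C(D+1)^{-s}\|x\|_s$. For $x\in V_D$, $\|x\|_s\le CD^s\|x\|$.
- **(F4)** $\sup_t\sum_jj^{-2s'}e_j(t)^2<\infty$ for every $s'>1/2$ (Sobolev embedding).

By A3 and Gaussian concentration, $\mathbb Ee^{\lambda\|m\|_s}\le e^{2\lambda R+\lambda^2R^2/2}$ for $\lambda\ge0$. By (F1), $\|e^{zm}\|_s\le e^{C|z|\|m\|_s}$. Jensen's inequality gives $M_\emptyset\ge e^{-C|z|}$. Using (F2) for the reciprocal, we obtain, for $|z|\le\rho$ and unit $x_1,x_2,x_3$,
$$
\|M_J\|_s+\|\partial_zM_J\|_s+\|1/M_\emptyset\|_s\lesssim1. \tag{S1}
$$

**Lemma 1.** *For $\Pi\in\mathcal P_s$, the amplitudes $\beta_k=\|\xi_k\|_\infty$ are finite, and*
$$
\Big\|\sum_kc_k\beta_k\phi_k\Big\|_s\le2R\max_k|c_k| \tag{S2}
$$
*for every finite sequence $(c_k)$. The $k$th largest amplitude is at most $Ck^{-s-1/2}$. For $|z|\le\rho$, the weights in (5) satisfy $\|w_k\|_\infty\le C\beta_k^3$ and $\|w_k\|_s\lesssim\beta_k^3$.*

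*Proof.* Assumptions A1 and A3 give $|\xi_k|\le\sqrt\Lambda R$. For a finite set $I$, the partial sum $\sum_{k\in I}\xi_k\phi_k$ is a conditional expectation of $b$, so its $H^s$ norm is at most $R$. By independence and convexity, the same bound holds for all coefficient vectors in the product of the convex hulls of the supports. Differences of such vectors cover $\prod_{k\in I}[-\beta_k,\beta_k]$. This proves (S2).

Averaging over signs gives $\sum_l\beta_l^2\|\phi_l\|_s^2\le4R^2$. Suppose $k$ components have amplitude at least $\beta$, and take $D=\lfloor k/(2\Lambda)\rfloor$. By A1, $\sum_l\|P_D\phi_l\|^2\le\Lambda D\le k/2$. Summing over these $k$ components and using (F3),
$$
k/2\le\sum_l\|(I-P_D)\phi_l\|^2\le Ck^{-2s}\beta^{-2}.
$$
This gives the decay of the amplitudes.

Finally, $w_k=\beta_k^3G(z\beta_k\phi_k)$, where $G$ is the third derivative of the cumulant generating function of $\xi_k/\beta_k$. The values of $G$ and its derivatives are cumulants of variables bounded by one. Hence $\|G\|_{C^s}\le C$, and (F2) and (S2) apply. □

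### S2.2 Proofs of Theorem 2 and Corollary 1

We use four propositions, proved in Sections S2.3–S2.6. Bars refer to a second prior $\bar\Pi\in\mathcal P_s$.

**Proposition 1.** *For large $n$, with probability at least $1-n^{-2}$, the prior $\bar\Pi=\hat\Pi$ satisfies*
$$
|\langle M_J-\bar M_J,x_4\rangle|\lesssim\sqrt{D/n} \tag{S3}
$$
*for all $J$, all $D\ge1$, all $|z|\le\rho$ and all unit $x_1,\dots,x_4\in V_D$.*

The remaining propositions are deterministic. Put $\delta=(8\Lambda)^{-1/2}$, and call $\phi_k$ and $\bar\phi_l$ *partners* if $\min_\pm\|\phi_k\pm\bar\phi_l\|<\delta$. By A1, a component has at most one partner. Relabel and change signs so that partners share an index and $d_k:=\|\phi_k-\bar\phi_k\|<\delta$. Give each unmatched component a dummy partner with zero function and zero score, so that $d_k=1$. Define
$$
E_k=\sup_{|z|\le\rho}\Big\{\|w_k-\bar w_k\|+d_k\big(\|w_k\|+\|\bar w_k\|\big)\Big\}.
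$$

**Proposition 2.** *If (S3) holds, then $\sum_kE_k\lesssim\epsilon_n$.*

For $t\in[0,1]^N$, let $\mathcal L_t(u)=\mathbb E[(1,m)e^{u^\top m(t)}]$, an element of $\mathbb R\oplus L^2$. With $\rho'=\rho/(4N\Lambda^2)$, put
$$
\Delta(t)=\sup_{u\in[-\rho',\rho']^N}\|\mathcal L_t(u)-\bar{\mathcal L}_t(u)\|.
$$

**Proposition 3.** *If (S3) holds, then $\|\Delta\|_{L^2([0,1]^N)}\lesssim\epsilon_n$ and $\sup_t\Delta(t)\le n^{o(1)}\epsilon_n^{1-1/(2s)}$.*

**Proposition 4.** *Every $\Pi\in\mathcal P_s$ satisfies $\|\eta_\Pi(t,y)\|\le C(1+|y|)$. Moreover, uniformly in $t$ and in $\Pi,\bar\Pi\in\mathcal P_s$,*
$$
\sup_{|y|\le A\sqrt L}\|\eta_\Pi(t,y)-\eta_{\bar\Pi}(t,y)\|\le n^{o(1)}\big(\Delta(t)+n^{-1}\big).
$$

Theorem 2 follows by combining Propositions 1, 3 and 4.

For Corollary 1, the curves are independent, so $\eta_\Pi(T_i,Y_i)$ is the conditional mean of $m_i$ given all the data. The first inequality then follows from Jensen's inequality. The $Y_i$ are uniformly sub-Gaussian, so for $A$ large, $\max_i|Y_i|\le A\sqrt L$ with probability at least $1-n^{-2}$. Apply (9) with $N=r$ on the intersection of this event with that of Theorem 2. On the complement, use the linear bound of Proposition 4 and the Cauchy–Schwarz inequality. □

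### S2.3 Proof of Proposition 1

The times are independent and the test functions have unit norm. The statistic (6) therefore has variance $\lesssim1$.

By Chebyshev's inequality, each group average is within two standard errors of $\theta(\Pi)$ with probability at least $3/4$. By Hoeffding's inequality, so is their median, except with probability $e^{-n_D/8}\le n^{-12D}$. There are at most $8\cdot17^{4D}(2n\rho+1)$ tests of level $D$. A union bound shows that, with probability at least $1-n^{-2}$, the criterion (7) is $\lesssim n^{-1/2}$ at $\Pi$. The same then holds at $\hat\Pi$.

This proves (S3) for all tests. The left side of (S3) is the absolute value of a multilinear form in at most four arguments, so passing from the nets to the spheres costs a factor of two. The derivative bound in (S1) extends it to all $|z|\le\rho$. If $n_D>n$, then $D/n\ge c/L$, and (S3) follows directly from (S1). □

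### S2.4 Proof of Proposition 2

**Step 1: from moments to cumulants.** We claim that, for unit $x_1,x_2,x_3\in V_D$ and $|z|\le\rho$,
$$
\|P_D(\kappa-\bar\kappa)\|\lesssim\sqrt{D/n}. \tag{S4}
$$
The cumulant $\kappa$ is a fixed polynomial in the $M_J$ and $1/M_\emptyset$. By (F1) and (S1),
$$
\kappa-\bar\kappa=\sum_J(M_J-\bar M_J)Q_J\qquad\text{with }\|Q_J\|_s\lesssim1.
$$
For unit $x_4\in V_D$, the function $y=Q_Jx_4$ satisfies $\|y\|\lesssim1$ and $\|y\|_s\lesssim D^s$. Split it into $P_Dy$ and the pieces $(P_{2^{i+1}D}-P_{2^iD})y$ for $i\ge0$. By (F3), the $i$th piece has norm $\lesssim2^{-is}$. Applying (S3) to each piece at its own level gives
$$
|\langle M_J-\bar M_J,y\rangle|\lesssim\sqrt{D/n}\,\sum_{i\ge0}2^{-i(s-1/2)}.
$$
The series converges, which proves (S4).

**Step 2: choosing the resolution.** Fix a pair $k$ and a value $|z|\le\rho$. By symmetry, assume $\beta:=\beta_k\ge\bar\beta_k$. Put $\tau=\beta^{2/(2s+1)}\epsilon_n$. We will show
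$$
\|w_k-\bar w_k\|+d_k(\|w_k\|+\|\bar w_k\|)\lesssim\tau. \tag{S5}
$$
By Lemma 1, the left side is at most $C\beta^3$. If $n\beta^4<1$, then $\beta^2\le\tau$ and (S5) holds. Otherwise set $D=\lceil(n\beta^4)^{1/(2s+1)}\rceil$, so that
$$
\tau\asymp\sqrt{D/n}\asymp\beta^2D^{-s}.
$$

Call a component of either prior *large* if its amplitude is at least $C_0D^{-s}$, where $C_0$ is a sufficiently large constant. If $\phi_k$ is not large, then $\beta^3\le C\tau$ and (S5) holds again. We may therefore assume that it is large, and in particular that $D^{-3s}\le C\tau$. By Lemma 1 and (F3),
$$
\|(I-P_D)w_k\|+\|(I-P_D)\bar w_k\|\lesssim\beta^3D^{-s}\le C\tau. \tag{S6}
$$

**Step 3: isolating one component.** For coefficients $(c_l)$ on the large components of $\Pi$, (S2) and (F3) give
$$
\Big\|(I-P_D)\sum_lc_l\phi_l\Big\|\le\frac C{C_0}\max_l|c_l|, \tag{S7}
$$
with $C$ independent of $C_0$. For $C_0$ large, the functions $P_D\phi_l$ thus satisfy A1 with constant $2\Lambda$. Let $\phi_l^*$ be the dual basis in their span. These functions lie in $V_D$, are biorthogonal to the large $\phi_l$, and satisfy $\|\sum_lc_l\phi_l^*\|^2\le2\Lambda\sum_lc_l^2$. Define $\bar\phi_l^*$ in the same way. For large $\bar\phi_l$, put
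$$
U_l=\langle\phi_k^*,\bar\phi_l\rangle,\qquad B_l=\langle\bar\phi_l^*,\phi_k\rangle.
$$

By A1, $\sum_l|\langle x_1,\phi_l\rangle\langle x_2,\phi_l\rangle|\le\Lambda$ for unit $x_1,x_2$. So the components that are not large contribute at most $CD^{-3s}\le C\tau$ to (S4). Take $x_1=\phi_k^*$ in (S4) and use (S6). For all $x,y\in V_D$,
$$
\Big\|w_k\langle x,\phi_k\rangle\langle y,\phi_k\rangle-\sum_{l\text{ large}}U_l\,P_D\bar w_l\,\langle x,\bar\phi_l\rangle\langle y,\bar\phi_l\rangle\Big\|\lesssim\tau\|x\|\|y\|. \tag{S8}
$$

**Step 4: the direction of the component.** Write
$$
P_D\phi_k=h+\sum_{l\text{ large}}B_lP_D\bar\phi_l,
$$
where $h\in V_D$ is orthogonal to every large $\bar\phi_l$. For a set $I$ of large indices, put
$$
\pi_I=\|h\|^2+\sum_{l\in I}B_l^2,\qquad x_I=h+\sum_{l\in I}B_l\bar\phi_l^*.
$$
Then $\langle x_I,\phi_k\rangle=\pi_I$ and $\|x_I\|^2\le2\Lambda\pi_I$. With $x=x_I$ and $y=x_{I^c}$, the sum in (S8) vanishes. Hence
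$$
\|w_k\|\sqrt{\pi_I\pi_{I^c}}\lesssim\tau.
$$

Let $\pi$ denote $\pi_I$ when $I$ contains all large indices. Then $\pi\ge\|P_D\phi_k\|^2/\Lambda\ge c$. There are two cases.

- If every $B_l^2<\pi/3$, start from $I=\emptyset$ and add indices until $\pi_I\ge\pi/3$. Then also $\pi_{I^c}\ge\pi/3$, so $\|w_k\|\lesssim\tau$.
- If some $B_l^2\ge\pi/3$, take $I=\{l\}$. Since $\|P_D(\phi_k-B_l\bar\phi_l)\|^2\le\Lambda\pi_{I^c}$, we obtain
$$
\|w_k\|\,\|P_D(\phi_k-B_l\bar\phi_l)\|\lesssim\tau. \tag{S9}
$$

If $l\ne k$ in (S9), then $\bar\phi_l$ is not the partner of $\phi_k$, and $\|\phi_k-B_l\bar\phi_l\|\ge\delta/\sqrt2$. Since $|B_l|\le\sqrt{2\Lambda}$, the bound (S7) for both priors keeps the projected norm above $\delta/2$ when $C_0$ is large. So again $\|w_k\|\lesssim\tau$.

We have shown that either $\|w_k\|\lesssim\tau$, or the partner $\bar\phi_k$ is large and (S9) holds with $l=k$.

**Step 5: the weight of the component.** If the partner is a dummy or is not large, then $\|w_k\|\lesssim\tau$ and $\|\bar w_k\|\le CD^{-3s}\le C\tau$. This gives (S5).

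Suppose the partner is large. Taking $x=y=\bar\phi_k^*$ in (S8) and using (S6) gives
$$
\|B_k^2w_k-U_k\bar w_k\|\lesssim\tau.
$$
Both $|U_k-1|$ and $|B_k-1|$ are at most $\sqrt{2\Lambda}\,d_k\le1/2$. Consequently
$$
\|w_k-\bar w_k\|\lesssim\tau+d_k\|w_k\|,\qquad\|\bar w_k\|\lesssim\tau+\|w_k\|,\qquad\|w_k\|\lesssim\tau+\bar\beta_k^3.
$$
It remains to prove $d_k\|w_k\|\lesssim\tau$. This is clear if $\|w_k\|\lesssim\tau$. Otherwise (S9) holds with $l=k$. By (S2), (F3) and $\bar\beta_k\le\beta_k$,
$$
d_k\le\sqrt2\,\|\phi_k-B_k\bar\phi_k\|\le\sqrt2\,\|P_D(\phi_k-B_k\bar\phi_k)\|+CD^{-s}/\bar\beta_k.
$$
Multiplying by $\|w_k\|$ gives
$$
d_k\|w_k\|\lesssim\tau+(\tau+\bar\beta_k^3)D^{-s}/\bar\beta_k\lesssim\tau,
$$
because $C_0D^{-s}\le\bar\beta_k\le\beta$. This proves (S5).

**Step 6: summation.** Order the pairs by decreasing $\max(\beta_k,\bar\beta_k)$. By Lemma 1, this maximum is at most $Ck^{-s-1/2}$. Use (S5) for $k\le n$ and the bound $C\beta^3$ for $k>n$. Then
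$$
\sum_kE_k\lesssim\epsilon_n\sum_{k\le n}k^{-1}+\sum_{k>n}k^{-3s-3/2}\lesssim\epsilon_n.\qquad\square
$$

### S2.5 Proof of Proposition 3

Let $\mu$ and $\mathcal C$ be the mean and covariance of $m$. Put $F_k(\lambda)=\psi_k'(\lambda)-\sigma_k^2\lambda$, so that $F_k(0)=F_k'(0)=0$ and $F_k''=\psi_k'''$. With $\lambda_k=u^\top\phi_k(t)$, we have $\mathcal L_t(u)=e^{\Psi_t(u)}(1,\mathcal E_t(u))$, where
$$
\Psi_t(u)=u^\top\mu(t)+\frac12\sum_{i,j}u_iu_j\mathcal C(t_i,t_j)+\sum_k\int_0^{\lambda_k}F_k, \tag{S10}
$$
$$
\mathcal E_t(u)=\mu+\sum_ju_j\mathcal C(\cdot,t_j)+\sum_kF_k(\lambda_k)\phi_k. \tag{S11}
$$

**The non-Gaussian terms.** By A2, the set $\mathcal V_k=\{v:|\phi_k(v)|\ge1/2\}$ has measure at least $3/(4\Lambda^2)$, unless $\phi_k$ is a dummy. For $v\in\mathcal V_k$ and $|\lambda|\le\rho/2$, a change of variable gives
$$
|F_k'(\lambda)|\le\Lambda\int_{-\rho}^\rho|w_k(v)|\,dz.
$$
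Average this over $\mathcal V_k$, and do the same for the second prior. The quantity $\alpha_k=\sup_{|\lambda|\le\rho/2}(|F_k'(\lambda)|+|\bar F_k'(\lambda)|)$ then satisfies
$$
\alpha_kd_k\le C\rho E_k. \tag{S12}
$$

Next we show
$$
\sup_{|\lambda|\le\rho/(4\Lambda)}|F_k(\lambda)-\bar F_k(\lambda)|\le C\rho^2E_k. \tag{S13}
$$
For a pair containing a dummy this follows from (S12), since $d_k=1$. Otherwise take $v\in\mathcal V_k$, and put $p=\phi_k(v)$, $\bar p=\bar\phi_k(v)$ and $z=\lambda/p$. Then $|z\bar p|\le\rho/2$, and
$$
p^2(F_k-\bar F_k)(\lambda)=\big[\bar p^2F_k(zp)-p^2\bar F_k(z\bar p)\big]+(p^2-\bar p^2)F_k(zp)+p^2\big[\bar F_k(z\bar p)-\bar F_k(zp)\big].
$$
By Taylor's formula, the first bracket equals
$$
p^2\bar p^2\int_0^z(z-y)\big[\psi_k'''(yp)-\bar\psi_k'''(y\bar p)\big]\,dy.
$$
The other two terms are at most $C\rho\alpha_k|p-\bar p|$. Averaging over $v\in\mathcal V_k$ and using (S12) proves (S13).

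On the cube $[-\rho',\rho']^N$, both $|\lambda_k|$ and $|\bar\lambda_k|$ are at most $\rho/(4\Lambda)$. By (S12) and (S13), the $k$th terms of (S10) and (S11) differ from their barred versions by
$$
\lesssim E_k+\alpha_k\sum_j|\phi_k(t_j)-\bar\phi_k(t_j)|,
$$
uniformly in $u$. This bound has $L^2(dt)$ norm $\lesssim E_k$. By Proposition 2, the non-Gaussian terms contribute $\lesssim\epsilon_n$ in total.

**The mean and covariance.** Put $D_n=\lceil n^{1/(2s+1)}\rceil$. Apply (S3) at level $D_n$, first with $J=\{1\}$, $z=0$, $x_4=1$, and then with $J=\emptyset$, $z=1$. Together with (F3) and (S1), this gives
$$
\|\mu-\bar\mu\|\lesssim\epsilon_n,\qquad\|\mathbb Ee^m-\bar{\mathbb E}e^m\|\lesssim\epsilon_n.
$$
The functions $\mathbb Ee^m$ and $\bar{\mathbb E}e^m$ are bounded below by a positive constant, so their logarithms obey the same bound. Now use (S10) with a single time and $u=1$, together with the bound on the non-Gaussian terms. It shows that the variance functions $\mathcal C(v,v)$ and $\bar{\mathcal C}(v,v)$ differ by $\lesssim\epsilon_n$ in $L^2(dv)$.

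Let $\Omega_{ij}$ be the difference of $\mathbb E\langle m,e_i\rangle\langle m,e_j\rangle$ under the two priors. By A3, $\sum_{i,j}(ij)^{2s}\Omega_{ij}^2\le C$. For $i\le\sqrt{D_n}$, apply (S3) at level $\lfloor D_n/i\rfloor$, with $J=\{1,2\}$, $z=0$, $x_1=e_i$ and $x_4=1$. This gives $\sum_{j\le D_n/i}\Omega_{ij}^2\lesssim D_n/(in)$. Since $\Omega$ is symmetric,
$$
\sum_{i,j}\Omega_{ij}^2\lesssim\sum_{i\le\sqrt{D_n}}\frac{D_n}{in}+D_n^{-2s}\lesssim\epsilon_n^2.
$$
Hence $\|\mathcal C-\bar{\mathcal C}\|_{L^2([0,1]^2)}\lesssim\epsilon_n$.

Every term of (S10) and (S11) is now controlled. Under both priors, $e^{\Psi_t}$ and $\|\mathcal E_t\|$ are $\lesssim1$ on the cube. Therefore $\|\Delta\|_{L^2}\lesssim\epsilon_n$.

**The uniform bound.** Fix $u$ in the cube. Expand $t\mapsto\mathcal L_t(u)-\bar{\mathcal L}_t(u)$ in the product basis $e_{j_1}\otimes\dots\otimes e_{j_N}$, with vector coefficients $c_{\mathbf j}$. Under both priors,
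$$
\mathbb E\Big[(1+\|m\|)\prod_i\|e^{u_im}\|_s\Big]\lesssim1,
$$
so $\sum_{\mathbf j}(j_1\cdots j_N)^{2s}\|c_{\mathbf j}\|^2\lesssim1$. We have just shown that $\sum_{\mathbf j}\|c_{\mathbf j}\|^2\lesssim\epsilon_n^2$. For any fixed $s'\in(1/2,s)$, (F4), Cauchy–Schwarz and Hölder's inequality give
$$
\sup_t\|\mathcal L_t(u)-\bar{\mathcal L}_t(u)\|\le C_{s'}\Big(\sum_{\mathbf j}(j_1\cdots j_N)^{2s'}\|c_{\mathbf j}\|^2\Big)^{1/2}\lesssim\epsilon_n^{1-s'/s}.
$$
The bound is uniform in $u$. Letting $s'$ decrease to $1/2$ completes the proof. □

### S2.6 Proof of Proposition 4

Fix $t$. Let $S$ be the covariance matrix of $a(t)$, and put $\Sigma=S+\Sigma_t^0$. Then $\sigma^2I\preceq\Sigma\preceq CI$. Given $b$ and $Y=y$, the mean of $a$ is
$$
\mu+\operatorname{Cov}(a,a(t))\,\Sigma^{-1}\big(y-\mu(t)-b(t)\big).
$$
Since $b$ is bounded, $\|\eta_\Pi(t,y)\|\le C(1+|y|)$. This also proves the second claim when $\Delta(t)>e^{-\rho^2}$. Assume from now on that $\Delta(t)\le e^{-\rho^2}$.

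**Removing the Gaussian factor.** On the cube, $e^{\Psi_t}$ and $e^{\bar\Psi_t}$ are at least $e^{-C\rho}$, so $|\Psi_t-\bar\Psi_t|\le1$ there for large $n$. Also $\Psi_t(u)=\frac12u^\top Su+O(|u|)$, and similarly for $\bar\Psi_t$. Taking $|u|=\rho'$ gives $\|S-\bar S\|\le C/\rho$.

Consider the entire function
$$
G(u)=e^{-u^\top Su/2}\big(\mathcal L_t(u)-\bar{\mathcal L}_t(u)\big),\qquad u\in\mathbb C^N.
$$
On the real cube, $\|G\|\le\Delta(t)$. Integrating out $a$ and using the boundedness of $b$ gives, on all of $\mathbb C^N$,
$$
\|G(u)\|\le C\exp\big(C|u|+C|u|^2/\rho\big). \tag{S14}
$$

**Extrapolation.** Fix $A'\ge1$. Let $G_q$ be the Taylor polynomial of $G$ of total degree $q=\lceil20L/\log L\rceil$. By (S14), $\|G\|\le e^L$ on $|u|\le L^{2/3}$ for large $n$. Cauchy's estimate along complex lines gives
$$
\sup_{|u|\le A'\sqrt L}\|G-G_q\|\le2e^L(A'L^{-1/6})^q\le n^{-2}.
$$

By Bernstein's lemma, a polynomial of degree $q$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|\zeta|)^q$ at any $\zeta\in\mathbb C$. Apply this to scalar projections of $G_q$, one variable at a time. Passing from the real cube to the complex ball costs the factor
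$$
\big(1+2A'\sqrt L/\rho'\big)^{Nq}\le\exp\Big(\frac{CL\log\log L}{\log L}\Big)=n^{o(1)}.
$$
It follows that
$$
\sup_{|u|\le A'\sqrt L}\|G(u)\|\le n^{o(1)}\big(\Delta(t)+n^{-2}\big). \tag{S15}
$$

**Inversion.** Put $\nu(y)=f_t(y)\,(1,\eta_\Pi(t,y))$, and define $\bar\nu$ likewise. The Laplace transform of $\nu-\bar\nu$ is $e^{u^\top\Sigma u/2}G(u)$. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density, and let $Z\sim N(0,I_N)$. Fourier inversion along $\Sigma^{-1}y+i\mathbb R^N$ gives
$$
\nu(y)-\bar\nu(y)=\varphi_\Sigma(y)\,\mathbb E\,G\big(\Sigma^{-1}y+i\Sigma^{-1/2}Z\big).
$$

Let $|y|\le A\sqrt L$. On the event $|Z|\le3\sqrt L$, apply (S15) with a suitable $A'$. By (S14) and Cauchy–Schwarz, the complementary event contributes at most $n^{-1}$ to the expectation. Thus
$$
\|\nu(y)-\bar\nu(y)\|\le\varphi_\Sigma(y)\,n^{o(1)}\big(\Delta(t)+n^{-1}\big).
$$
Finally,
$$
f_t(y)=\mathbb E\,\varphi_\Sigma\big(y-\mu(t)-b(t)\big)\ge\varphi_\Sigma(y)e^{-C(1+|y|)},
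$$
and
$$
\|\eta_\Pi-\eta_{\bar\Pi}\|\le(1+\|\eta_{\bar\Pi}\|)\,\|\nu-\bar\nu\|/f_t.
$$
Since $e^{C\sqrt L}=n^{o(1)}$, the last three displays prove the claim. □

### S2.7 Proof of Theorem 3

**Part (a).** For the upper bound, apply (8) with $A$ large. By the linear bound of Proposition 4 and the sub-Gaussian tails of $Y$, the region $|y|>A\sqrt L$ and the exceptional training event contribute $O(1/n)$.

For the lower bound, restrict to priors concentrated at a single function $\mu$ with $\|\mu\|_s\le R$. The regret is then $\mathbb E\|\hat\eta-\mu\|^2$. Even if the noise curves are revealed, this is nonparametric regression over a Sobolev ball, with Gaussian errors and $nr+N$ uniform design points. Its minimax squared $L^2$ risk is at least $cn^{-2s/(2s+1)}$ (Stone, 1982).

**A criterion for parts (b) and (c).** Let $\omega_1,\dots,\omega_p$ be smooth functions of unit norm with disjoint supports, where $p\ge r+1$. Let $\Pi$ be the law of $\sum_jZ_j\omega_j$ for a bounded random vector $Z$. Obtain $\bar\Pi$ by changing the sign of $Z_p$. Suppose that:

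1. the joint law of any $r$ coordinates of $Z$ is the same under both priors;
2. the joint cumulant of the last $r+1$ coordinates is nonzero.

By the first property, the training data have the same law under both priors. For any rule, the sum of the two regrets is therefore at least
$$
\frac12\iint\|\eta_\Pi-\eta_{\bar\Pi}\|^2\min(f_t,\bar f_t)\,dy\,dt,
$$
which does not depend on $n$.

Suppose this integral were zero. The densities are positive, so $\eta_\Pi=\eta_{\bar\Pi}$ almost everywhere. Both take values in the span of the $\omega_j$, so (3) would give $f_t=\bar f_t$. Since $N\ge r$, the expectation
$$
\mathbb E\Big[\langle m,\omega_p\rangle\prod_{j=1}^r\omega_{p-j}(T_j)Y_j\Big]=\mathbb E\Big[Z_p\prod_{j=1}^r\big(Z_{p-j}+\langle g,\omega_{p-j}\rangle\big)\Big]
$$
would then be the same under both priors. Expand the right side in cumulants. The cumulants involving at most $r$ coordinates of $Z$ agree, while the remaining one is nonzero and changes sign. This is a contradiction, so the minimax regret is bounded away from zero.

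**Part (b).** Take $p=4$ and $\|\omega_j\|_\infty\le5/2$. In each example the scores are scaled so that A3 holds. The components are orthonormal and bounded by $2$, so A1 and A2 hold as well.

For $r=1$, take the single component $(\omega_3+\omega_4)/\sqrt2$ with a symmetric two-point score. Both properties are immediate.

For $r=2$ and $r=3$, take the four components
$$
\tfrac12\big(\omega_1+\alpha\omega_2+\alpha'\omega_3+\alpha\alpha'\omega_4\big),\qquad\alpha,\alpha'\in\{-1,1\},
$$
with independent, identically distributed scores.

For $r=2$, choose bounded, centered scores with third cumulant $\kappa_3\ne0$. Changing the signs of two of $\omega_2,\omega_3,\omega_4$ permutes the components, and so preserves the law of $Z$. A pair of coordinates containing $Z_4$ omits $Z_2$ or $Z_3$. On that pair, changing the sign of $Z_4$ has the same effect as changing the signs of $Z_4$ and the omitted coordinate. This gives the first property. The joint cumulant of $Z_2,Z_3,Z_4$ is $\kappa_3/2$, which gives the second.

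For $r=3$, choose symmetric two-point scores, whose fourth cumulant $\kappa_4$ is nonzero. The four coefficient patterns and their negatives are exactly the sign vectors with product one. Changing any two signs therefore permutes the components up to sign, and preserves the law of $Z$. Every triple omits a coordinate, so the first property follows as before. The joint cumulant of $Z_1,\dots,Z_4$ is $\kappa_4/4$.

**Part (c).** Take $p=r+1$. Use the $2^r$ components $p^{-1/2}\sum_j\alpha_j\omega_j$, where $\alpha\in\{-1,1\}^p$ and $\prod_j\alpha_j=1$. Give them independent, identically distributed bounded scores with $p$th cumulant $\kappa_p\ne0$. A centered Bernoulli variable with small success probability has this property, and we scale it so that $\|m\|_s\le R$.

Changing two signs permutes the components, which gives the first property. The joint cumulant of all $p$ coordinates is $2^rp^{-p/2}\kappa_p\ne0$, which gives the second. □
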